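# Simultaneous Design-based Inference for Quantiles of Individual Treatment Effects with Optimal Pointwise Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Li (2026) showed that a randomization test based on the Kolmogorov–Smirnov (KS) statistic gives a finite-sample valid and asymptotically sharp confidence band for the quantiles of individual treatment effects (ITEs). We strengthen sharpness to optimality at the $n^{-1/2}$ scale. We construct a band that is simultaneously valid for every finite population and is never worse than theirs, apart from a factor $1-n^{-2}$ in the significance level. Under the conditions of their power analysis, its asymptotic margin of error is strictly smaller at every quantile, and no Bonferroni correction remains. When the sharp bound has a unique contact point, the test implied by the band attains the maximin local power among all valid design-based tests, including tests built for that quantile alone. Simultaneous coverage is then asymptotically free. The reason is that the ITE distribution can touch its sharp bound at only one threshold, and that the data can verify an approximate form of this fact.

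## 1. Introduction

The distribution of ITEs shows how many units a treatment helps and by how much (Heckman, Smith and Clements, 1997). An experiment identifies only the two marginal distributions of the potential outcomes. These restrict the ITE distribution through the bounds of Makarov (1982); see Fan and Park (2010) and Zhang and Richardson (2024). Under independent and identically distributed (i.i.d.) sampling, Fan and Park (2010, 2012) developed pointwise asymptotic inference, and Firpo, Galvao and Parker (2023) gave uniform bands for the bound functions. Imai and Okamoto (2026) study uniform bands for partially identified functions more generally.

Design-based inference instead fixes the potential outcomes and uses only the random assignment. Caughey et al. (2023) obtained finite-sample valid bands for ITE quantiles from rank tests. Chen and Li (2026) improved them by treating the two arms separately, and Kim et al. (2026) combined several rank statistics. The closest work is Du and Li (2026). They proved that the band based on the KS statistic is asymptotically no worse than the sharp bound, and they derived its local power. Their result leaves open whether a valid band can approach the sharp bound more closely, and what simultaneous coverage must cost.

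We answer both questions. Measure the margin of error on the probability scale, in units of $\sqrt{n/(n_1n_0)}$, where $n_1$ and $n_0$ are the arm sizes. At confidence level $1-\alpha$, the band of Du and Li for all units has asymptotic margin $\sqrt{\log(2/\alpha)/2}$ at every quantile level $\beta$. We keep their statistic and let the margin depend on the data.

- The new band is simultaneously valid in finite samples, with no condition on the potential outcomes (Theorem 1).
- When the limiting marginals have positive, bounded and continuous densities, its asymptotic margin is at most an explicit constant $q_\beta<\sqrt{\log(1/\alpha)/2}$. This constant cannot be lowered, even for inference at one threshold (Theorem 2).
- When the contact point is unique, no valid design-based test has greater worst-case local power, whatever statistic it uses (Theorem 3).

For the median ITE in a balanced experiment with Gaussian outcomes of equal variance, the asymptotic 95% margin falls from 1.358 to 0.582. The KS band needs about 5.5 times as many units to match it.

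Several ingredients have precedents. Firpo and Ridder (2019) showed that the Makarov bounds are pointwise but not uniformly sharp, and Proposition 1 is an elementary form of this phenomenon. Our use of it parallels the observation of Imbens and Manski (2004) that a parameter can be near only one end of its identified interval. We spend a small part of the error probability on a preliminary event, as in Berger and Boos (1994), Romano, Shaikh and Wolf (2014) and Chen and Li (2026). We also estimate a contact set, as in Linton, Song and Whang (2010).

Sections 2 and 3 give notation and the results we build on. Section 4 constructs the band, Section 5 studies its margin, and Section 6 treats local power. Section 7 works out an example and Section 8 concludes. All proofs are in the supplementary material.

## 2. Framework and notation

Unit $i\in\{1,\dots,n\}$ has fixed real potential outcomes $Y_i(1),Y_i(0)$ and ITE $\tau_i=Y_i(1)-Y_i(0)$. In a completely randomized experiment (CRE), the assignment $Z\in\{0,1\}^n$ is uniform over vectors with $n_1\ge1$ ones and $n_0=n-n_1\ge1$ zeros. We observe $Z_i$ and $Y_i=Y_i(Z_i)$. Put $r_z=n_z/n$ and $s_n=\sqrt{n_1n_0/n}$. Fix $\alpha\in(0,1/2)$, and let $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$ is the standard Gaussian distribution function.

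For a set $S$ of units, let $P_n(S)$, $P^{\rm t}(S)$ and $P^{\rm c}(S)$ be the fractions of all, treated and control units that lie in $S$. Define
$$
M_c=\{i:\tau_i>c\},\qquad P^\omega=\omega P^{\rm t}+(1-\omega)P^{\rm c},\qquad \pi^\omega(c)=P^\omega(M_c).
$$
The choices $\omega=1$, $0$ and $r_1$ give the fraction of effects above $c$ among treated, control and all units. We handle these three cases together and write $\pi_n(c)=P_n(M_c)$ for the last. Let $\kappa=1$ for $\omega\in\{0,1\}$ and $\kappa=2$ for $\omega=r_1$.

For $\beta\in(0,1)$, the ITE quantile is $\tau^\omega_\beta=\inf\{c:\pi^\omega(c)\le1-\beta\}$. The null hypotheses are
$$
H_{\beta,c}:\ \tau^\omega_\beta\le c\iff \pi^\omega(c)\le1-\beta .
$$
We study lower bounds. Upper bounds follow by negating the outcomes.

## 3. Review of existing approaches

Let $F_{n1},F_{n0}$ be the distribution functions of the potential outcomes among all units. Let $\hat F^{\rm t},\hat F^{\rm c}$ be those of the observed outcomes in the two arms. Define
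$$
\psi_n(b,c)=F_{n0}(b)-F_{n1}(b+c),\qquad \hat\psi(b,c)=\hat F^{\rm c}(b)-\hat F^{\rm t}(b+c),
$$
and let $D_n(c)$ and $\hat D(c)$ be their maxima over $b\in\mathbb R$. The Makarov bound is $\pi_n(c)\ge D_n(c)$, and $\hat D(c)$ is the one-sided KS statistic after a shift by $c$.

Put
$$
W(S)=P^{\rm c}(S)-P^{\rm t}(S),\qquad W_j=W(\{1,\dots,j\}),\quad 0\le j\le n .
$$
For any nonrandom ordering of the units, the values of $W$ on initial segments have the same joint law as $(W_j)$. Let $g_{n,\alpha}$ be the $1-\alpha$ quantile of $\max_jW_j$. By their Theorems 5 and 6, and up to rounding of $\beta$, the band of Du and Li (2026) at level $1-\alpha$ is
$$
\tau^\omega_\beta\ge\hat{\underline\tau}_{n,\,\beta-g_{n,\alpha/\kappa}}\ \text{ for all }\beta,\qquad\text{where }\ \hat{\underline\tau}_{n,\beta}=\sup\{c:\hat D(c)>1-\beta\}. \tag{1}
$$
Here $\sup\emptyset=-\infty$, and $s_ng_{n,\alpha}\to\sqrt{\log(1/\alpha)/2}$. Their Theorems 3 and 4 show that (1) is asymptotically sharp.

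Our asymptotic results use one of two assumptions. Both include $r_1\to\lambda\in(0,1)$. In both, $F_1,F_0$ are distribution functions whose densities $f_1,f_0$ are continuous, bounded and positive on $\mathbb R$.

**Assumption 1.** The finite populations satisfy $\sup_b|F_{nz}(b)-F_z(b)|=o(1/\log n)$ for $z=0,1$.

**Assumption 2.** The pairs $(Y_i(1),Y_i(0))$ are i.i.d. with marginals $F_1,F_0$.

Assumption 2 is the setting of the power analysis of Du and Li. It implies Assumption 1 almost surely, by the Dvoretzky–Kiefer–Wolfowitz inequality. Neither assumption restricts the dependence between the two potential outcomes.

Let $\psi(b,c)=F_0(b)-F_1(b+c)$ and $D(c)=\sup_b\psi(b,c)$. The limiting sharp lower bound $\underline\tau_\beta$ on the $\beta$ quantile is the unique solution of $D(c)=1-\beta$. Its contact set is
$$
\mathcal S_\beta=\{b:\psi(b,\underline\tau_\beta)=1-\beta\}.
$$
Under Assumption 2, with $c_n=\underline\tau_\beta-h/\sqrt n$ and $h>0$, Theorem 8 of Du and Li gives
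$$
s_n\{\hat D(c_n)-(1-\beta)\}_+\xrightarrow{d}(\Xi_h)_+, \tag{2}
$$
where, for independent Brownian bridges $\mathscr B_0,\mathscr B_1$,
$$
\Xi_h=\max_{b\in\mathcal S_\beta}\Big\{\sqrt\lambda\,\mathscr B_0(F_0(b))-\sqrt{1-\lambda}\,\mathscr B_1(F_1(b+\underline\tau_\beta))+\sqrt{\lambda(1-\lambda)}\,h f_1(b+\underline\tau_\beta)\Big\}.
$$
The limiting probability that (1) rejects $H_{\beta,c_n}$ is therefore $\mathbb P\{\Xi_h>\sqrt{\log(\kappa/\alpha)/2}\}$.

## 4. A simultaneous band with a data-dependent margin

### 4.1. The sharp bound is attained at one threshold at most

A band is at risk only at thresholds where the Makarov bound is nearly an equality. Each threshold has a coupling that attains the bound there. The next proposition shows that one coupling cannot serve two thresholds.

**Proposition 1.** Let $(Y(1),Y(0))$ have any joint distribution, let $\tau=Y(1)-Y(0)$, and form $\psi$ from its marginals.

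(i) If $c\le c'$ and $b_2-b_1\ge c'-c$, then
$$
\psi(b_1,c)+\psi(b_2,c)\le\mathbb P(\tau>c)+\mathbb P(\tau>c'). \tag{3}
$$

(ii) If both marginal distribution functions are strictly increasing on $\mathbb R$, then at most one $c$ satisfies $\mathbb P(\tau>c)=\psi(b,c)$ for some $b\in\mathbb R$.

Inequality (3) is a joint tail bound of staircase type; see Chaudhary and Khandelwal (2026) for such bounds on sums. Its left side involves only the marginals, so it can be estimated. The data can thus show that two thresholds are not both at risk.

### 4.2. Construction

Set
$$
\gamma=\frac{\alpha}{n^2},\qquad \varepsilon=\frac1{r_0r_1}\sqrt{\frac{\log(4n^3/\gamma)}{2n}},\qquad \rho(u)=\min\{u,1-u\}.
$$
The sample version of the best lower bound in (3) is
$$
\hat D_2(c,c')=\max\big\{\hat\psi(b_1,c\wedge c')+\hat\psi(b_2,c\wedge c'):\ b_2-b_1\ge|c-c'|\big\}.
$$
For a threshold $c$ and $\delta\in\{1/2,1/3,\dots,1/n\}$, let $\hat{\mathcal C}_\delta(c)$ be the set of $(b',c')\in\mathbb R^2$ such that
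$$
\begin{aligned}
&\hat\psi(b',c')\ge\hat D(c')-4\varepsilon,\\
&\hat D_2(c,c')\le\hat D(c)+\hat D(c')+8\varepsilon,\\
&\max\{\rho(\hat F^{\rm c}(b')),\ \rho(\hat F^{\rm t}(b'+c'))\}>\delta .
\end{aligned} \tag{4}
$$
The first condition makes $b'$ a near maximizer at $c'$. The second says that $c$ and $c'$ could be at risk together. The third sets aside pairs in the extreme tails.

We record the ranks that these pairs can occupy, as subsets of $\{0,\dots,n\}$:
$$
\begin{aligned}
\hat I_\delta(c)&=\{k:\ |k/n-\hat D(c')|\le3\varepsilon\text{ for some }(b',c')\in\hat{\mathcal C}_\delta(c)\},\\
\hat J_\delta(c)&=\{j:\ |j/n-\hat F^{\rm c}(b')|\le3\varepsilon\text{ for some }(b',c')\in\hat{\mathcal C}_\delta(c)\}.
\end{aligned}
$$
Let $\hat w_\delta(c)=\{\max\hat I_\delta(c)-\min\hat I_\delta(c)\}/n$, or zero if the set is empty.

For nonrandom $I,J\subseteq\{0,\dots,n\}$ and $w\ge0$, define the known function
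$$
R_\delta(t;I,J,w)=\kappa\,\mathbb P\Big(\max_{j:\rho(j/n)\le\delta+\varepsilon}W_j>t\Big)+\max_{k\in I}\mathbb P\Big(\max_{j\in J}W_j-(1-\omega)W_k>t-\varepsilon\sqrt w\Big). \tag{5}
$$
The second term is zero if $I$ or $J$ is empty. Both terms are exact randomization probabilities and can be computed by counting lattice paths. The margin and the lower bound are
$$
\hat g(c)=\min\Big\{t\ge0:\ \min_\delta R_\delta\big(t;\hat I_\delta(c),\hat J_\delta(c),\hat w_\delta(c)\big)\le\alpha-\gamma\Big\}, \tag{6}
$$
$$
L(\beta)=\sup\{c:\hat D(c)-\hat g(c)>1-\beta\}.
$$
The minimum in (6) exists because (5) is right-continuous and nonincreasing in $t$, and vanishes for large $t$. The *adaptive KS test* rejects $H_{\beta,c}$ when $\hat D(c)-\hat g(c)>1-\beta$.

### 4.3. Finite-sample validity

**Theorem 1.** Consider a CRE with arbitrary potential outcomes, possibly tied, and let $\omega\in\{0,1,r_1\}$.

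(i) With probability at least $1-\alpha$,
$$
\pi^\omega(c)\ge\hat D(c)-\hat g(c)\quad\text{for all }c\in\mathbb R. \tag{7}
$$
On this event no true $H_{\beta,c}$ is rejected, and $\tau^\omega_\beta\ge L(\beta)$ for all $\beta\in(0,1)$.

(ii) For all data, $\hat g(c)\le g_{n,(\alpha-\gamma)/\kappa}$ for every $c$. Hence $L(\beta)$ is at least the bound (1) computed at significance level $\alpha(1-n^{-2})$.

The consistency and sharpness theorems of Du and Li hold at every fixed level. By (ii), they carry over to the new band under their original conditions.

**Remark 1.** The data must verify the single-contact property, because it can fail. If $Y_i(1)$ is constant, the Makarov bound is an equality at every threshold. Theorem 1 covers such populations as well.

## 5. Large-sample margin of the band

In limiting expressions, $\omega$ denotes its limit $0$, $1$ or $\lambda$. For a Brownian bridge $\mathscr B$, let
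$$
T_\beta=\max_{b\in\mathcal S_\beta}\mathscr B(F_0(b))-(1-\omega)\mathscr B(1-\beta),
$$
and let $q_\beta$ be its $1-\alpha$ quantile. If $\mathcal S_\beta=\{b^*\}$, then $q_\beta=z_\alpha\sqrt{v_\beta}$, where $v_\beta=v(F_0(b^*),1-\beta)$ and
$$
v(u,m)=u(1-u)+(1-\omega)^2m(1-m)-2(1-\omega)m(1-u). \tag{8}
$$

**Theorem 2.** Suppose Assumption 1 holds.

(i) Almost surely, for every $\beta\in(0,1)$ and every sequence $c_n\to\underline\tau_\beta$,
$$
\limsup_{n\to\infty}\ s_n\hat g(c_n)\le q_\beta .
$$
Consequently, for every $t>q_\beta$, we have $L(\beta)\ge\hat{\underline\tau}_{n,\beta-t/s_n}$ for all large $n$.

(ii) For every $\beta$ and each choice of $\omega$, $\ 0<q_\beta<\sqrt{\log(1/\alpha)/2}$.

(iii) Given $F_1,F_0$ and $\beta$, there are finite populations satisfying Assumption 1 for which, for every $t<q_\beta$,
$$
\liminf_{n\to\infty}\ \mathbb P\{\pi^\omega(\underline\tau_\beta)<\hat D(\underline\tau_\beta)-t/s_n\}>\alpha .
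$$
Along these populations the probability of (7) tends to exactly $1-\alpha$.

By (ii), the new margin for all units is smaller than the margin that (1) uses for the treated units alone. By (iii), it is the smallest constant margin that is valid at the single threshold $\underline\tau_\beta$.

Theorems 1 and 2 also justify a closed-form band. Let $\hat b(c)$ maximize $\hat\psi(\cdot,c)$, and put $\hat v(c)=v(\hat F^{\rm c}(\hat b(c)),\hat D(c))$.

**Corollary 1.** Suppose Assumption 1 holds. Let $\mathcal K$ be a compact set such that, for each $c\in\mathcal K$, $D(c)>0$ and $\psi(\cdot,c)$ has a unique maximizer. Then
$$
\liminf_{n\to\infty}\ \mathbb P\Big\{\pi^\omega(c)\ge\hat D(c)-z_\alpha\sqrt{\hat v(c)}/s_n\ \text{ for all }c\in\mathcal K\Big\}\ge1-\alpha .
$$

Thus one-sided Wald bounds with the ordinary Gaussian critical value hold simultaneously in large samples.

## 6. Power under local alternatives

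### 6.1. Comparison with the KS test

**Corollary 2.** Fix $\beta\in(0,1)$ and consider the adaptive KS test.

(i) Under Assumption 2, with $c_n=\underline\tau_\beta-h/\sqrt n$ and $h>0$,
$$
\liminf_{n\to\infty}\mathbb P(\text{reject }H_{\beta,c_n})\ \ge\ \mathbb P(\Xi_h>q_\beta)\ >\ \mathbb P\big\{\Xi_h>\sqrt{\log(1/\alpha)/2}\big\}.
$$

(ii) Under Assumption 1, let $\omega=r_1$ and let $\mathcal S_\beta$ be a singleton. If $s_n\{D_n(c_n)-(1-\beta)\}\to\theta\in(q_\beta,\infty)$, then
$$
\liminf_{n\to\infty}\mathbb P(\text{reject }H_{\beta,c_n})\ge\Phi(\theta/\sqrt{v_\beta}-z_\alpha).
$$

The last probability in (i) is the local power in Corollary 3 of Du and Li (2026). The improvement is strict for every distribution, quantile and alternative covered there. Part (ii) involves no sampling model. It treats signals of order $n^{-1/2}$, whereas their Theorem 3 requires the signal to exceed $n^{-1/2}$ by a positive power of $n$.

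### 6.2. Optimality among all valid tests

Now let $\omega=r_1$. A test $\phi_n(Z,Y)\in[0,1]$ is *valid for $H_{\beta,c_n}$* if its expectation over the assignment is at most $\alpha$ for every finite population satisfying this one hypothesis. The test may be randomized and may be tailored to $F_1$, $F_0$, $\beta$ and $h$.

Under i.i.d. sampling the hypothesis is random. We therefore count correct rejections only, as suggested in Remark 5 of Du and Li (2026). The copula is not identified, so we take the worst case over the joint laws $P$ with marginals $F_1,F_0$:
$$
\operatorname{Pow}(\phi_n)=\inf_P\ \mathbb E_P\big[\phi_n\,\mathbf 1\{H_{\beta,c_n}\text{ is false}\}\big].
$$

**Theorem 3.** In the setting of Assumption 2, suppose $\mathcal S_\beta=\{b^*\}$, and let $c_n=\underline\tau_\beta-h/\sqrt n$ with $h>0$. Put $\mu=hf_1(b^*+\underline\tau_\beta)$, $\sigma^2=v_\beta/\{\lambda(1-\lambda)\}$, and
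$$
\Gamma=\mathbb E\Big[\Phi\Big(\frac{N+\mu}{\sigma}-z_\alpha\Big)\mathbf 1\{N+\mu>0\}\Big],\qquad N\sim\mathcal N\big(0,\beta(1-\beta)\big).
$$

(i) Every sequence of tests valid for $H_{\beta,c_n}$ has $\limsup_n\operatorname{Pow}(\phi_n)\le\Gamma$.

(ii) The adaptive KS test has $\operatorname{Pow}(\phi_n)\to\Gamma$.

One band, which uses no knowledge of $F_1,F_0,\beta$ or $h$, attains the bound for all of them. The variable $N+\mu$ is the limiting signal in the realized population under the least favorable coupling, and $\sigma^2$ is the variance due to assignment.

**Remark 2.** The proof shows that $\sigma^2$ is the i.i.d. asymptotic variance of $\sqrt n\,\hat\psi(b^*,\underline\tau_\beta)$ minus $\beta(1-\beta)$. The subtracted term corresponds to the effect variance in the formula of Neyman (1923). Such a term is usually unidentified, but here it is known at the boundary of the null hypothesis.

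## 7. Illustration: Gaussian potential outcomes

For Gaussian marginals, Theorem A3 of Du and Li (2026) shows that every $\mathcal S_\beta$ is a singleton, and that $F_0(b^*)=1-\beta/2$ when the variances are equal. Take equal variances and $\omega=\lambda=1/2$. Then (8) gives $v_\beta=\beta/4$. The table shows the limiting margins at $\alpha=0.05$, in units of $1/s_n$.

| $\beta$ | 0.10 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| Band (1) | 1.358 | 1.358 | 1.358 | 1.358 | 1.358 |
| $q_\beta$ | 0.260 | 0.411 | 0.582 | 0.712 | 0.780 |
| Squared ratio | 27.3 | 10.9 | 5.5 | 3.6 | 3.0 |

The last row is the asymptotic ratio of the sample sizes needed for equal margins. All entries come from the limiting formulas.

## 8. Conclusion

A design-based band for ITE quantiles can be valid in finite samples and still match the best pointwise test in large samples. Our constants in (4) are conservative, so the finite-sample band will improve on (1) only in very large experiments. Corollary 1 avoids these constants, but its guarantee is asymptotic. For contact sets with several points, we proved that $q_\beta$ is the best constant for the KS statistic, and we do not claim optimality among all tests. Tighter finite-sample constants and optimal covariate adjustment are natural next steps.

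---

# Supplementary Material

Appendix A1 proves Proposition 1, and Appendix A2 proves Theorem 1. Appendix A3 treats the large-sample margin. Appendix A4 treats local power.

Throughout, $A_x=\{i:Y_i(1)\le x\}$ and $B_b=\{i:Y_i(0)\le b\}$. Then
$$
\hat\psi(b,c)=P^{\rm c}(B_b)-P^{\rm t}(A_{b+c}),\qquad B_b\setminus M_c\subseteq A_{b+c}, \tag{A1}
$$
$$
P^{\rm c}-P_n=r_1W,\qquad P_n-P^{\rm t}=r_0W,\qquad P^\omega-P_n=(r_1-\omega)W. \tag{A2}
$$

## A1. Proof of Proposition 1

**Lemma A1.** Consider $(b,c)$ and $(b',c')$ with $c\le c'$. Put $x=b+c$, $x'=b'+c'$, $b_1=b\wedge b'$ and $b_2=(x\vee x')-c$. Then $b_2-b_1\ge c'-c$, and
$$
\psi(b_1,c)+\psi(b_2,c)-\psi(b,c)-\psi(b',c')=\{F_1(x\wedge x')-F_1(b_1+c)\}+\{F_0(b_2)-F_0(b\vee b')\}.
$$
The two increments on the right are over intervals whose lengths are nonnegative and sum to $c'-c$.

*Proof.* We have $b_2-b_1\ge x'-c-b'=c'-c$. The identity follows from
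$$
\psi(b,c)+\psi(b',c')=F_0(b\wedge b')+F_0(b\vee b')-F_1(x\wedge x')-F_1(x\vee x').
$$
Since $x=b+c$ and $x'\ge b'+c$, both lengths are nonnegative. Their sum is $x+x'-b-b'-2c=c'-c$. ∎

**Proof of Proposition 1.** For every $b$,
$$
\mathbf 1\{Y(0)\le b\}-\mathbf 1\{Y(1)\le b+c\}\le\mathbf 1\{Y(0)\le b<Y(1)-c\}.
$$
If the interval $[Y(0),Y(1)-c)$ contains one of $b_1,b_2$, then $\tau>c$. If it contains both, then $\tau-c>b_2-b_1$, so $\tau>c'$. Summing over $b_1$ and $b_2$ and taking expectations proves (i).

If equality held at both $(b,c)$ and $(b',c')$ with $c<c'$, then (i) would make the right side in Lemma A1 nonpositive. That side is positive for strictly increasing marginals. This proves (ii). ∎

## A2. Proof of Theorem 1

The proof rests on two lemmas. Let $\mathcal R$ consist of the sets $A_x$, $\{i:\tau_i\in I\}\cap B_b$ and $\{i:\tau_i\in I\}\setminus B_b$, where $x,b\in\mathbb R$ and $I$ is an interval. This family contains every $B_b$ and every $M_c$. Define the event
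$$
E=\big\{|W(S)|\le\varepsilon\sqrt{P_n(S)}\ \text{ for all }S\in\mathcal R\big\}.
$$

**Lemma A2.** We have $\mathbb P(E)\ge1-\gamma$. On $E$, uniformly in their arguments,
$$
|\hat F^{\rm t}-F_{n1}|\le r_0\varepsilon,\quad|\hat F^{\rm c}-F_{n0}|\le r_1\varepsilon,\quad|\hat\psi-\psi_n|\le\varepsilon,\quad|\pi^\omega-\pi_n|\le\varepsilon .
$$

*Proof.* Write $W(S)=(r_1|S|-\sum_{i\in S}Z_i)/(nr_0r_1)$. For nonempty $S$, the inequality of Hoeffding (1963) for sampling without replacement gives
$$
\mathbb P\Big(\Big|\sum_{i\in S}Z_i-r_1|S|\Big|>t\Big)\le2e^{-2t^2/|S|}.
$$
So each $S$ violates the bound with probability at most $2\exp(-2nr_0^2r_1^2\varepsilon^2)=\gamma/(2n^3)$. The family $\mathcal R$ has at most $n+n^2(n+1)\le2n^3$ nonempty members, so a union bound applies. The remaining claims follow from (A2). ∎

**Lemma A3.** For every assignment and all $b,c$,
$$
\hat\psi(b,c)-\pi^\omega(c)\le\omega W(B_b)+(1-\omega)W(A_{b+c}), \tag{A3}
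$$
$$
\hat\psi(b,c)-\pi^\omega(c)\le W(B_b\cup M_c)-(1-\omega)W(M_c). \tag{A4}
$$

*Proof.* Drop the subscripts. By (A1), $B\subseteq A\cup M$. Hence $\hat\psi\le W(B)+P^{\rm t}(M)$ and $\hat\psi\le W(A)+P^{\rm c}(M)$. Averaging with weights $\omega$ and $1-\omega$ gives (A3). Also
$$
\hat\psi\le P^{\rm c}(B\cup M)-P^{\rm t}(B\setminus M)=W(B\cup M)+P^{\rm t}(M),
$$
and $P^{\rm t}(M)=P^\omega(M)-(1-\omega)W(M)$. This gives (A4). ∎

**Proof of Theorem 1.** For $\delta=1/2$ the set $\hat{\mathcal C}_\delta(c)$ is empty, and (5) equals $\kappa\mathbb P(\max_jW_j>t)$. This proves (ii). For (i), we compare $\hat g$ with a nonrandom margin $g^*$.

*Step 1: the nonrandom margin.* Define
$$
\mathcal C^*=\{(b,c):\pi_n(c)\le\psi_n(b,c)+2\varepsilon\},
$$
$$
\mathcal C^*_\delta=\big\{(b,c)\in\mathcal C^*:\max\{\rho(F_{n0}(b)),\rho(F_{n1}(b+c))\}>\delta+\varepsilon\big\}.
$$
Suppose $\mathcal C^*_\delta$ is nonempty. The finitely many sets $M_c$ with $(b,c)\in\mathcal C^*_\delta$ are nested. Let $M^*_\delta$ be the smallest, and put
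$$
J^*_\delta=\{|B_b\cup M^*_\delta|:(b,c)\in\mathcal C^*_\delta\},\qquad w^*_\delta=\max_{(b,c)\in\mathcal C^*_\delta}P_n(M_c\setminus M^*_\delta).
$$
Let $R^*_\delta(t)=R_\delta(t;\{|M^*_\delta|\},J^*_\delta,w^*_\delta)$. If $\mathcal C^*_\delta$ is empty, let $R^*_\delta(t)$ be the first term of (5).

Let $g^*$ be the smallest $t\ge0$ with $\min_\delta R^*_\delta(t)\le\alpha-\gamma$. Choose $\delta^*$ with $R^*_{\delta^*}(g^*)\le\alpha-\gamma$. None of these objects depends on $Z$.

*Step 2: on $E$, $\hat g(c)\ge g^*$ whenever $(b,c)\in\mathcal C^*$.* For any $(b',c')\in\mathcal C^*$, Lemma A2 and $\pi_n\ge D_n$ give
$$
\hat D(c')-\varepsilon\le\pi_n(c')\le\hat\psi(b',c')+3\varepsilon\le\hat D(c')+3\varepsilon. \tag{A5}
$$
This implies the first condition in (4). Proposition 1(i), applied to the finite population, and (A5) at both pairs give
$$
\hat D_2(c,c')\le\pi_n(c)+\pi_n(c')+2\varepsilon\le\hat D(c)+\hat D(c')+8\varepsilon .
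$$
This is the second condition. The third holds on $\mathcal C^*_\delta$ by Lemma A2. Thus $\mathcal C^*_\delta\subseteq\hat{\mathcal C}_\delta(c)$ for every $\delta$.

By (A5), $|M_{c'}|\in\hat I_\delta(c)$ for every $(b',c')\in\mathcal C^*_\delta$. Hence $|M^*_\delta|\in\hat I_\delta(c)$ and $w^*_\delta\le\hat w_\delta(c)$. For the same pairs, (A1) gives
$$
F_{n0}(b')\le P_n(B_{b'}\cup M^*_\delta)\le P_n(B_{b'}\cup M_{c'})\le F_{n1}(b'+c')+\pi_n(c')\le F_{n0}(b')+2\varepsilon .
$$
Therefore $J^*_\delta\subseteq\hat J_\delta(c)$. Since (5) is nondecreasing in $I$, $J$ and $w$, it follows that $\hat g(c)\ge g^*$.

*Step 3: the error probability.* Suppose that $E$ holds and (7) fails at $c$. Let $b$ maximize $\hat\psi(\cdot,c)$. Then $\hat\psi(b,c)>\pi^\omega(c)$, so $(b,c)\in\mathcal C^*$ by Lemma A2. Step 2 yields
$$
\hat\psi(b,c)-\pi^\omega(c)>g^*.
$$

First suppose $(b,c)\notin\mathcal C^*_{\delta^*}$. By (A3), one of $W(B_b)$ and $W(A_{b+c})$ has positive weight and exceeds $g^*$. The corresponding set is an initial segment in a fixed ordering by $Y(0)$ or by $Y(1)$. Its size $j$ satisfies $\rho(j/n)\le\delta^*+\varepsilon$. Exactly $\kappa$ of the two weights are positive. So the probability that such a segment exists is at most the first term of $R^*_{\delta^*}(g^*)$.

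Next suppose $(b,c)\in\mathcal C^*_{\delta^*}$. Write $M^*=M^*_{\delta^*}$ and $\Delta=M_c\setminus M^*$. By additivity of $W$, the right side of (A4) equals
$$
W(B_b\cup M^*)-(1-\omega)W(M^*)+\omega W(\Delta\setminus B_b)-(1-\omega)W(\Delta\cap B_b).
$$
The last two sets belong to $\mathcal R$. On $E$, the last two terms therefore sum to at most $\varepsilon\sqrt{w^*_{\delta^*}}$, and
$$
W(B_b\cup M^*)-(1-\omega)W(M^*)>g^*-\varepsilon\sqrt{w^*_{\delta^*}}.
$$
Order the units with $M^*$ first and the rest by $Y(0)$. This ordering is nonrandom. In it, $M^*$ and $B_b\cup M^*$ are initial segments, and the size of the latter lies in $J^*_{\delta^*}$. So the probability that this case occurs for some $(b,c)$ is at most the second term of $R^*_{\delta^*}(g^*)$.

Altogether, (7) fails with probability at most $\gamma+R^*_{\delta^*}(g^*)\le\alpha$. Under (7), rejection of $H_{\beta,c}$ implies $\pi^\omega(c)>1-\beta$, that is, $\tau^\omega_\beta>c$. Taking the supremum over such $c$ gives $\tau^\omega_\beta\ge L(\beta)$. ∎

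## A3. Proofs of Theorem 2 and Corollary 1

From now on, write $m=1-\beta$ and $c^*=\underline\tau_\beta$.

We first record some properties of $D$. It is nonnegative, nonincreasing and Lipschitz, with limits $1$ at $-\infty$ and $0$ at $+\infty$. Also $\psi(b,c)\to0$ as $|b|\to\infty$, uniformly for bounded $c$. So wherever $D(c)>0$, the supremum is attained, and $D(c')>D(c)$ for all $c'<c$. In particular, $\mathcal S_\beta$ is nonempty and $F_0(\mathcal S_\beta)$ is a compact subset of $(m,1)$.

We use two classical results.

- The process $u\mapsto s_nW_{\lfloor nu\rfloor}$ converges weakly to $\mathscr B$ (Billingsley, 1968, Theorem 24.1). That theorem applies because the increments are exchangeable, sum to zero, have squares summing to one, and tend to zero uniformly.
- For a continuous Gaussian process $X$ on a compact set, $t\mapsto\Phi^{-1}\{\mathbb P(\max X\le t)\}$ is concave (Ehrhard, 1983).

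Three lemmas follow. The first concerns the usual coupling that attains the Makarov bound; compare Proposition 3 of Du and Li (2026).

**Lemma A4.** Let $Q_1,Q_0$ be continuous, strictly increasing distribution functions, and let $p\in(0,1)$. For $V\in(0,1)\setminus\{1-p\}$, define the *cyclic coupling with shift $p$* by
$$
Y(1)=Q_1^{-1}(V),\qquad Y(0)=Q_0^{-1}\big((V+p)\bmod1\big).
$$
If $\sup_b\{Q_0(b)-Q_1(b+c)\}\le p$, then $\tau>c$ implies $V>1-p$. The event $V>1-p$ coincides with $Q_1(Y(1))>1-p$ and with $Q_0(Y(0))<p$.

*Proof.* If $V<1-p$, then $Q_1(Y(0)+c)\ge Q_0(Y(0))-p=V$, so $Y(1)\le Y(0)+c$. The last claim follows from the definition. ∎

**Lemma A5.** The distribution function $G$ of $T_\beta$ is continuous and strictly increasing on $\mathbb R$, and $0<q_\beta<\sqrt{\log(1/\alpha)/2}$.

*Proof.* The bridge has full support among continuous functions vanishing at $0$ and $1$. On this space, $T_\beta$ is a continuous functional that takes every real value. Hence $G$ is strictly increasing with values in $(0,1)$. The function $\Phi^{-1}\circ G$ is finite and concave, so $G$ is continuous. Since $T_\beta$ dominates a nondegenerate centered Gaussian variable and $\alpha<1/2$, we have $q_\beta>0$.

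For $u\in F_0(\mathcal S_\beta)$, put $X(u)=\mathscr B(u)-(1-\omega)\mathscr B(m)$ and $\tilde u=u-(1-\omega)m$. Direct calculation gives, for $u\le u'$,
$$
\operatorname{Cov}\{X(u),X(u')\}=\tilde u(1-\tilde u')-\omega(1-\omega)m .
$$
Let $\zeta\sim\mathcal N(0,\omega(1-\omega)m)$ be independent of $\mathscr B$. Then $T_\beta+\zeta$ has the law of the maximum of $\mathscr B$ over the values $\tilde u$. These form a compact subset of $(0,1)$. By full support,
$$
\mathbb P(T_\beta+\zeta>q_\beta)<\mathbb P\Big(\max_{[0,1]}\mathscr B>q_\beta\Big)=e^{-2q_\beta^2}.
$$
By concavity, $G(t)\le\Phi(z_\alpha+k(t-q_\beta))$ for some $k\ge0$ and all $t$. Since $z_\alpha>0$,
$$
\mathbb P(T_\beta+\zeta\le q_\beta)\le\mathbb E\,\Phi(z_\alpha-k\zeta)=\Phi\big(z_\alpha/\sqrt{1+k^2\operatorname{Var}\zeta}\big)\le1-\alpha .
$$
The last two displays give $\alpha<e^{-2q_\beta^2}$. ∎

Let $e_n=\sup|\hat F^{\rm t}-F_1|+\sup|\hat F^{\rm c}-F_0|$ and $\eta_n=e_n+\varepsilon$. We have $\varepsilon=O(\sqrt{\log n/n})$ and $\sum_n\gamma<\infty$. Under Assumption 1, Lemma A2 and the Borel–Cantelli lemma therefore give
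$$
\eta_n\log n\to0\quad\text{almost surely}. \tag{A6}
$$

**Lemma A6.** Fix a sample path satisfying (A6), a value of $\delta$, and a sequence $c_n\to c^*$. Uniformly over $(b',c')\in\hat{\mathcal C}_\delta(c_n)$,
$$
|c'-c_n|=O(\eta_n)\qquad\text{and}\qquad\operatorname{dist}(b',\mathcal S_\beta)\to0 .
$$

*Proof.* By the first condition in (4), every such pair satisfies
$$
\psi(b',c')\ge D(c')-4\eta_n. \tag{A7}
$$

We first show that the pairs lie in a fixed compact set for all large $n$. Take any sequence of pairs with $n\to\infty$. By the third condition in (4), along a subsequence either $b'$ or $b'+c'$ is bounded. If $c'\to+\infty$, then in either case $\limsup\psi(b',c')<0$, contradicting (A7). If $c'\to-\infty$, then $D(c')\to1$. But $\psi(b',c')\le\min\{F_0(b'),1-F_1(b'+c')\}$ stays away from $1$, again contradicting (A7). So $c'$ and $b'$ are bounded along the subsequence, which proves the claim.

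Let $b_n$ maximize $\psi(\cdot,c_n)$. These points are bounded because $D(c_n)\to m>0$. Apply Lemma A1 to $(b_n,c_n)$ and $(b',c')$, ordered by their thresholds. Both intervals in that lemma lie in a fixed compact set, on which $f_0$ and $f_1$ are at least some $f_*>0$. Thus
$$
\begin{aligned}
\hat D_2(c_n,c')&\ge D(c_n)+\psi(b',c')+f_*|c'-c_n|-2e_n\\
&\ge\hat D(c_n)+\hat D(c')+f_*|c'-c_n|-4\varepsilon-4e_n .
\end{aligned}
$$
The second condition in (4) now gives $f_*|c'-c_n|\le12\eta_n$. By (A7) and continuity, every limit point of $b'$ lies in $\mathcal S_\beta$. ∎

**Proof of Theorem 2.** Part (ii) is contained in Lemma A5.

For (i), fix a path satisfying (A6), a sequence $c_n\to c^*$, and $t>q_\beta$. By Lemma A5, $t>0$ and $\mathbb P(T_\beta\ge t)<\alpha$. Choose a fixed $\delta=1/l$ so small that
$$
2\,\mathbb P\Big(\max_{\rho(u)\le2\delta}\mathscr B(u)\ge t\Big)+\mathbb P(T_\beta\ge t)<\alpha. \tag{A8}
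$$
By Lemma A6 and the Lipschitz property of $D$, every $k\in\hat I_\delta(c_n)$ satisfies $|k/n-D(c_n)|=O(\eta_n)$, uniformly. Hence
$$
s_n\varepsilon\sqrt{\hat w_\delta(c_n)}=O\big(\sqrt{\eta_n\log n}\big)\to0 .
$$
Fix $\zeta>0$. For large $n$, Lemma A6 places $\hat I_\delta(c_n)/n$ within $\zeta$ of $m$, and $\hat J_\delta(c_n)/n$ within $\zeta$ of $F_0(\mathcal S_\beta)$. Evaluate (5) at $t/s_n$ with these arguments. By weak convergence, the limit superior of its second term is at most
$$
\mathbb P\Big(\max\big\{\mathscr B(u)-(1-\omega)\mathscr B(m'):\ \operatorname{dist}(u,F_0(\mathcal S_\beta))\le\zeta,\ |m'-m|\le\zeta\big\}\ge t-\zeta\Big).
$$
This decreases to $\mathbb P(T_\beta\ge t)$ as $\zeta\downarrow0$. The limit superior of the first term of (5) is at most the first term of (A8). Since $\gamma\to0$, we get $\hat g(c_n)\le t/s_n$ for all large $n$.

The sequence $c_n$ was arbitrary. So there is a fixed neighborhood of $c^*$ on which $\hat g\le t/s_n$ for all large $n$. Also $\hat{\underline\tau}_{n,\beta-t/s_n}\to c^*$, because $\hat D\to D$ uniformly and $D$ is strictly decreasing near $c^*$. Every $c<\hat{\underline\tau}_{n,\beta-t/s_n}$ in the neighborhood has $\hat D(c)>m+t/s_n\ge m+\hat g(c)$. This proves the claim about $L(\beta)$.

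For (iii), choose nonrandom $V_i\in((i-1)/n,i/n)\setminus\{\beta\}$. Define the potential outcomes by the cyclic coupling of $F_1,F_0$ with shift $m$. Then $\sup|F_{nz}-F_z|=O(1/n)$, so Assumption 1 holds.

Let $\bar M=\{i:V_i>\beta\}$. By Lemma A4, $M_{c^*}\subseteq\bar M$, and $\bar M$ is an initial segment in the ordering by $Y(0)$. For $b\in\mathcal S_\beta$, we have $F_1(b+c^*)=F_0(b)-m$. Hence $\bar M\subseteq B_b$ and $A_{b+c^*}=B_b\setminus\bar M$. It follows that $\hat\psi(b,c^*)=W(B_b)+P^{\rm t}(\bar M)$, and
$$
s_n\{\hat D(c^*)-\pi^\omega(c^*)\}\ge s_n\Big\{\max_{b\in\mathcal S_\beta}W(B_b)-(1-\omega)W(\bar M)\Big\}\xrightarrow{d}T_\beta .
$$
For $t<q_\beta$, we have $\mathbb P(T_\beta>t)>\alpha$, which proves the first claim. Combined with (i), the display shows that the limit inferior of the failure probability of (7) is at least $\mathbb P(T_\beta>q_\beta)=\alpha$. Theorem 1 gives the matching upper bound. ∎

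**Proof of Corollary 1.** Fix $\alpha'\in(\alpha,1/2)$, and let $\hat g'$ be the margin (6) at level $\alpha'$. Work on a path satisfying (A6). Suppose $c_n\to c\in\mathcal K$, and put $\beta=1-D(c)\in(0,1)$. Uniform convergence of $\hat\psi$ and uniqueness of the maximizer give $\hat v(c_n)\to v_\beta>0$. By Theorem 2(i),
$$
\limsup_n s_n\hat g'(c_n)\le z_{\alpha'}\sqrt{v_\beta}<\lim_n z_\alpha\sqrt{\hat v(c_n)} .
$$
By compactness, $\hat g'\le z_\alpha\sqrt{\hat v}/s_n$ throughout $\mathcal K$ for all large $n$. Theorem 1 then gives limiting coverage at least $1-\alpha'$. Let $\alpha'\downarrow\alpha$. ∎

## A4. Proofs of Corollary 2 and Theorem 3

**Proof of Corollary 2.** For (i), fix $t>q_\beta>0$. By Theorem 2(i), $s_n\hat g(c_n)\le t$ with probability tending to one. By (2), the limit inferior of the rejection probability is at least $\mathbb P(\Xi_h>t)$. Let $t\downarrow q_\beta$. The argument in Lemma A5 shows that $\Xi_h$ has full support on $\mathbb R$. The strict inequality then follows from Theorem 2(ii).

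For (ii), we have $D(c_n)\to m$, so $c_n\to c^*$. A maximizer $b_n$ of $\psi_n(\cdot,c_n)$ therefore tends to the contact point $b^*$. Put $B=B_{b_n}$ and $A=A_{b_n+c_n}$. By (A2),
$$
\hat D(c_n)-D_n(c_n)\ge r_1W(B)+r_0W(A).
$$
The right side is the control mean minus the treated mean of the bounded scores $r_1\mathbf 1_B+r_0\mathbf 1_A$. After multiplication by $s_n$, it has mean zero, and its variance is $n/(n-1)$ times the variance of the scores under $P_n$. Given $|A|$ and $|B|$, the latter is largest when $A\subseteq B$, and this largest value tends to $v_\beta$.

Pass to a subsequence on which the variance tends to some $v'\le v_\beta$. The limit law is $\mathcal N(0,v')$. This follows from the finite population central limit theorem of Hájek (1960) if $v'>0$, and from Chebyshev's inequality if $v'=0$. Since $\theta>q_\beta$, Theorem 2(i) bounds the limiting rejection probability below by $\Phi\{(\theta-q_\beta)/\sqrt{v_\beta}\}$. ∎

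**Proof of Theorem 3.** Put $u=F_0(b^*)$, $a=F_1(b^*+c^*)=u-m$ and $\varsigma^2=m(1-m)$. Expanding (8) with $\omega=\lambda$ gives
$$
\frac{a(1-a)}{\lambda}+\frac{u(1-u)}{1-\lambda}=\sigma^2+\varsigma^2. \tag{A9}
$$
Let $X\sim\mathcal N(0,\sigma^2)$ and $N\sim\mathcal N(0,\varsigma^2)$ be independent. Then
$$
\Gamma=\mathbb P(X+N+\mu>z_\alpha\sigma,\ N+\mu>0).
$$
Under i.i.d. sampling, the law of the observed data depends only on the marginals. Steps 1–3 prove (i), and Step 4 proves (ii).

*Step 1: local perturbations of the marginals.* For pairs of functions on $(0,1)$, use the inner product $\langle\ell,\ell'\rangle=\lambda\int\ell_1\ell_1'+(1-\lambda)\int\ell_0\ell_0'$. Define
$$
\nu_1(w)=\mathbf 1\{w>\beta\}-m,\qquad\nu_0(w)=\mathbf 1\{w<m\}-m,
$$
$$
\varphi_1(w)=-\frac{\mathbf 1\{w\le a\}-a}{\lambda},\qquad\varphi_0(w)=\frac{\mathbf 1\{w\le u\}-u}{1-\lambda},
$$
and let $\chi=\varphi-\nu$. We have $\langle\nu,\nu\rangle=\varsigma^2$ and $\langle\varphi,\nu\rangle=am+m(1-u)=\varsigma^2$. With (A9), this gives $\langle\chi,\nu\rangle=0$ and $\langle\chi,\chi\rangle=\sigma^2$.

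Given $Z$, the variables $U_i=F_{Z_i}(Y_i)$ are independent and uniform. Hence
$$
(X_n,N_n)=n^{-1/2}\sum_{i=1}^n\big(\chi_{Z_i}(U_i),\,\nu_{Z_i}(U_i)\big)\xrightarrow{d}(X,N).
$$
For fixed $x,y\in\mathbb R$, put $\ell=x\chi/\sigma^2+y\nu/\varsigma^2$. For large $n$, let $Q_{nz}$ have density $f_z\{1+n^{-1/2}\ell_z(F_z)\}$. The scores are bounded, so a Taylor expansion gives the log likelihood ratio of the observed data as
$$
\frac{xX_n}{\sigma^2}-\frac{x^2}{2\sigma^2}+\frac{yN_n}{\varsigma^2}-\frac{y^2}{2\varsigma^2}+o_{\mathbb P}(1). \tag{A10}
$$

Write $Q_{n0}(b)-Q_{n1}(b+c_n)=\psi(b,c^*)+n^{-1/2}\Lambda_n(b)$. The functions $\Lambda_n$ are uniformly bounded. Whenever $b_n\to b^*$,
$$
\Lambda_n(b_n)\to\mu+\int_0^u\ell_0-\int_0^a\ell_1=\mu+\langle\varphi,\ell\rangle=\mu+x+y .
$$
Any maximizer $b_n$ of the perturbed difference satisfies $\psi(b_n,c^*)\ge m-O(n^{-1/2})$, so $b_n\to b^*$. Evaluating at $b^*$ for a lower bound and at $b_n$ for an upper bound gives
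$$
\sup_b\{Q_{n0}(b)-Q_{n1}(b+c_n)\}=m+n^{-1/2}\{\mu+x+y+o(1)\}. \tag{A11}
$$

*Step 2: validity limits the conditional power.* Let $\phi_n$ be valid. Take a subsequence along which $\operatorname{Pow}(\phi_n)$ tends to its limit superior. Refine it so that $(\phi_n,X_n,N_n)\xrightarrow{d}(\phi,X,N)$ under the marginals $F_1,F_0$.

Fix $\eta>0$, $y>-\mu$ and $x<-(\mu+y)$. Draw the units from the cyclic coupling of $Q_{n1},Q_{n0}$ with shift $m$, using independent uniform $V_i$. Let
$$
K_n=n^{-1/2}\sum_{i=1}^n\big(\mathbf 1\{V_i>\beta\}-m\big).
$$
This is a function of the potential outcomes alone. By (A11) and Lemma A4, for large $n$ the event $K_n\le0$ implies $H_{\beta,c_n}$. Conditioning on the potential outcomes and using validity,
$$
\mathbb E_Q\big[(\phi_n-\alpha)\,\mathbf 1\{-\eta<K_n\le0\}\,e^{-yK_n/\varsigma^2}\big]\le0. \tag{A12}
$$

By the last claim of Lemma A4, $K_n$ is the statistic $N_n$ with $Q_{nz}$ in place of $F_z$. Given $Z$, their difference is $n^{-1/2}$ times a sum of independent bounded terms, each nonzero with probability $O(n^{-1/2})$. Its variance thus tends to zero. Also $\mathbb E_QK_n=0$ and $\mathbb E_QN_n\to\langle\nu,\ell\rangle=y$. Therefore $K_n=N_n-y+o_Q(1)$.

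By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit law of $(\phi_n,X_n,N_n)$ under $Q$ is that of $(\phi,X,N)$ weighted by the exponential of the limit of (A10). The integrand in (A12) is bounded and is almost surely continuous under this law. Passing to the limit and cancelling a positive constant gives
$$
\mathbb E\Big[(\phi-\alpha)\,\mathbf 1\{N\in I\}\exp\Big(\frac{xX}{\sigma^2}-\frac{x^2}{2\sigma^2}\Big)\Big]\le0,\qquad I=(y-\eta,y].
$$
By dominated convergence, this also holds at $x=-(\mu+y)$.

Since $X$ and $N$ are independent, $\mathbb E[\phi\mathbf 1\{N\in I\}\mid X]/\mathbb P(N\in I)$ is a function of $X$ with values in $[0,1]$. The last display says that it is a level $\alpha$ test of $\mathcal N(-(\mu+y),\sigma^2)$. The Neyman–Pearson lemma yields
$$
\mathbb E[\phi\,\mathbf 1\{N\in I\}]\le\Phi\Big(\frac{\mu+y}{\sigma}-z_\alpha\Big)\mathbb P(N\in I).
$$
Sum over $y=-\mu+j\eta$ for $j\ge1$, and let $\eta\downarrow0$. This gives
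$$
\mathbb E[\phi\,\mathbf 1\{N+\mu>0\}]\le\Gamma. \tag{A13}
$$

*Step 3: a least favorable coupling.* Let $m_n=D(c_n)$. By (A11) with $x=y=0$, we have $\sqrt n(m_n-m)\to\mu$. Draw the units from the cyclic coupling of $F_1,F_0$ with shift $m_n$. Lemma A4 and the mean and variance argument of Step 2 give
$$
\sqrt n\{\pi_n(c_n)-m\}\le n^{-1/2}\sum_{i=1}^n\big(\mathbf 1\{V_i>1-m_n\}-m\big)=N_n+\mu+o_{\mathbb P}(1).
$$
So $H_{\beta,c_n}$ is false only if the right side is positive. Hence the limit of $\operatorname{Pow}(\phi_n)$ along the chosen subsequence is at most the left side of (A13). This proves (i).

*Step 4: attainment.* The adaptive KS test is valid by Theorem 1. In view of (i), it suffices to bound its probability of correct rejection from below along an arbitrary sequence of joint laws with marginals $F_1,F_0$. Define
$$
\xi_i=\mathbf 1\{Y_i(0)\le b^*\}-\mathbf 1\{Y_i(1)\le b^*+c_n\}\le\mathbf 1\{\tau_i>c_n\},
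$$
$$
\Theta_n=n^{-1/2}\sum_{i=1}^n(\xi_i-m),\qquad G_n=\sqrt n\{\hat\psi(b^*,c_n)-m\}.
$$
The means of both $\Theta_n$ and $G_n$ tend to $\mu$. By (A9), $G_n\xrightarrow{d}X+N+\mu$.

Fix $t>z_\alpha\sigma$. By Theorem 2(i), $\sqrt n\,\hat g(c_n)\le t$ with probability tending to one, and this probability does not depend on the coupling. On that event, $G_n>t$ implies rejection. Moreover, $\Theta_n>0$ implies that $H_{\beta,c_n}$ is false.

Pass to a subsequence on which $\mathbb P(\tau_i>c_n)\to p$. Necessarily $p\ge m$. If $p>m$, the hypothesis is false with probability tending to one. The limiting probability of correct rejection is then at least $\mathbb P(X+N+\mu>t)$.

If $p=m$, the nonnegative variable $\mathbf 1\{\tau_i>c_n\}-\xi_i$ has mean tending to zero. Hence $\mathbb P(\xi_i=-1)\to0$ and $\operatorname{Var}\xi_i\to\varsigma^2$. Given $Z$, the pair $(G_n,\Theta_n)$ is a normalized sum of independent bounded vectors, and
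$$
\operatorname{Cov}(G_n,\Theta_n)=\operatorname{Var}\Theta_n=\operatorname{Var}\xi_i .
$$
Therefore $(G_n,\Theta_n)\xrightarrow{d}(X+N+\mu,\,N+\mu)$.

In both cases, the limit inferior of the probability of correct rejection is at least $\mathbb P(X+N+\mu>t,\ N+\mu>0)$. Letting $t\downarrow z_\alpha\sigma$ gives $\Gamma$ and proves (ii). ∎
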